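# FREE MATERIAL DESIGN IS UNIVERSAL. THE MULTI-LOAD CASE IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which optimization problems can occur as multi-load free material design problems. Take any finite system of bars, described by arbitrary vectors in $\mathbb R^n$, and any elastic body in two or three dimensions. We show that, when the pointwise bounds on the material are inactive, there are smooth body forces for which the two design problems have the same attainable compliances up to a factor $1\pm\varepsilon$, simultaneously for all loads. In three dimensions, tractions on a flat piece of the boundary suffice. Supports and obstacles with nonnegative gaps on the unloaded boundary play no role. The result also holds for isotropic materials, variable thickness sheets and Michell continua. It follows that every norm on $\mathbb R^n$ is, up to $1\pm\varepsilon$, the square root of a single-load optimal compliance. Moreover, two families of $L$ loads can have almost the same single-load optima for all linear combinations, while their multi-load optima differ by a factor close to $2L/\pi$. The proof is nonconstructive. It rests on a rigidity theorem for plane strain fields with values in a normed space.

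**1. Introduction.** In free material design one chooses the whole elasticity tensor at every point of a body, subject to a bound on the integral of its trace. The model is due to Bendsøe et al. [4] and Ringertz [19]. Ben-Tal, Kočvara, Nemirovski and Zowe [2] treated the worst case over several loads, with contact conditions. They proved existence of an optimal design and reduced the discretized problem to a semidefinite program. They also observed that the methods which work for one load do not carry over to several.

It is natural to ask whether this difficulty belongs to the problem or only to the methods. A continuum looks much more special than a general semidefinite program. It has two or three dimensions, its points interact only with their neighbours, and its strains satisfy compatibility equations. One may therefore hope for laws that all optimal continua obey, for instance a mesh-independent estimate of the multi-load optimum by single-load optima.

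We show that, for body forces and with inactive pointwise bounds, optimal compliances obey no laws beyond those valid for all finite bar systems. Every such system, in any dimension and with arbitrary linkages, is reproduced to any accuracy by the design problem in a plane disc (Theorem 3.1). Only the loads are chosen. The domain is given, and the designer may put any admissible material anywhere. As a consequence we determine how much single-load optima can tell about the multi-load optimum (Theorem 4.2).

Milton and Cherkaev [13] and Camar-Eddine and Seppecher [8] showed that essentially every elastic response is realized by *some* structure. These results involve no cost. Here we must also prove that *no other* structure of the same cost does better.

For one load, the square root of the optimal compliance is a norm of Kantorovich type; see Bouchitté and Buttazzo [6] and Bołbotowski and Lewiński [5]. Its scalar analogue is the transportation norm, which in the plane does not embed in $L^1$ (Naor and Schechtman [14], following Kislyakov). Bourgain [7] asked whether the planar transportation norm has finite cotype, that is, whether it fails to contain all finite metric spaces with uniformly bounded distortion. Andoni, Naor and Neiman [1] discuss this question, and they prove that for $p>1$ the $p$-Wasserstein space over $\mathbb R^3$ contains the $1/p$-th powers of all finite metrics almost isometrically. Corollary 4.1 answers the analogue of Bourgain's question for plane elasticity in the negative. It does not address the scalar question, because our displacements have bounded strains but no bound on their rotations.

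Several ideas in the proof have earlier sources. Passing from nonlinear to linear right inverses is a theme of Lindenstrauss [12] and of Godefroy and Kalton [11]. We use extremal derivatives to freeze a map along crossing strips of very different sizes. This device is adapted from our recollection of the counterexample to the Lang–Plaut problem [17]; no result of that paper is used. The new ingredient is specific to elasticity. Two crossing simple shears of opposite sign add up to a rotation, and we turn this cancellation into a test of linearity. The phenomenon is related to Ornstein's non-inequality [18], which our result contains (Example 3).

**2. Problem formulation.** Let $\Omega\subset\mathbb R^{dim}$, $dim=2,3$, be a bounded domain with Lipschitz boundary $\Gamma$. The strain of a displacement $u$ is $e(u)=\frac12(\nabla u+\nabla u^T)$. An elasticity tensor is a positive semidefinite symmetric operator on the space of symmetric matrices, which carries the Frobenius product.

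A *material class* is a closed convex cone $\mathcal C$ of elasticity tensors that is invariant under orthogonal changes of coordinates and contains a positive definite tensor. Free material design uses the cone of all elasticity tensors. Other examples are the isotropic tensors, the multiples of one positive definite isotropic tensor (the variable thickness sheet), and the convex cone generated by the tensors $\nu\otimes\nu\otimes\nu\otimes\nu$ (Michell continua). Given a resource $\alpha>0$, the feasible designs form the set

$$\mathcal E:=\Big\{E\in L^\infty(\Omega)\ \Big|\ E(x)\in\mathcal C\text{ a.e.},\ \int_\Omega \operatorname{tr}E\,dx\le\alpha\Big\}.\tag{2.1}$$

The model in [2] also has bounds $r^-\le\operatorname{tr}E\le r^+$. We return to them after Theorem 3.1.

Let $U\subset H^1(\Omega)$ be the set of admissible displacements. We consider two ways of loading the body.

- **A** (body forces). Here $dim=2$ or $3$. A load $f$ is a smooth field with compact support in a given ball in $\Omega$, and $F(u)=\int_\Omega f\cdot u$. The set $U$ contains $H^1_0(\Omega)$.
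- **B** (tractions). Here $dim=3$, and $\Gamma'$ is a flat, nonempty, relatively open part of $\Gamma$. A load $f$ is a smooth field with compact support in $\Gamma'$, and $F(u)=\int_{\Gamma'}f\cdot u$. The set $U$ contains all $H^1$ fields whose trace vanishes on $\Gamma\setminus\Gamma'$.

Thus the unloaded boundary may carry any supports and any rigid obstacles with nonnegative gaps. These may differ from one load to another. The compliance is

$$\phi(E,f):=\sup_{u\in U}\Big\{2F(u)-\int_\Omega\langle Ee(u),e(u)\rangle\,dx\Big\}.\tag{2.2}$$

For a set $\mathcal F$ of loads and for a single load $f$, the optimal values are

$$\mathrm{MLD}(\mathcal F):=\inf_{E\in\mathcal E}\ \sup_{f\in\mathcal F}\phi(E,f),\qquad \mathrm{SLD}(f):=\inf_{E\in\mathcal E}\phi(E,f).\tag{2.3}$$

**3. Bar systems and universality.**

**3.1. The discrete problem.** A *bar system* is a family of vectors $a_1,\dots,a_m$ spanning $\mathbb R^n$. A design is a vector $t$ in the unit simplex $\Lambda\subset\mathbb R^m$. Its stiffness matrix and its compliance under a load $b\in\mathbb R^n$ are

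$$K(t):=\sum_{i=1}^m t_ia_ia_i^T,\qquad \psi(t,b):=\sup_{\xi\in\mathbb R^n}\{2b\cdot\xi-\xi^TK(t)\xi\}.\tag{3.1}$$

The $a_i$ are subject to no geometric or sparsity condition. The model includes trusses in any dimension with arbitrary ideal linkages. It also includes the design of linear regression experiments on a finite set of points.

We use the pair of dual norms

$$\|b\|:=\min\Big\{\sum_i|q_i|\ \Big|\ b=\sum_iq_ia_i\Big\},\qquad \|\xi\|_*:=\max_i|a_i\cdot\xi|.\tag{3.2}$$

The unit ball of the first is $\operatorname{conv}\{\pm a_i\}$. Elfving's formula [9] states that

$$\min_{t\in\Lambda}\psi(t,b)=\|b\|^2.\tag{3.3}$$

Indeed, "$\ge$" follows from $\xi^TK(t)\xi\le\|\xi\|_*^2$. For "$\le$", take $t_i$ proportional to $|q_i|$, with $q$ optimal in (3.2).

**3.2. The main results.** Both theorems of this section are proved in Section 6.

THEOREM 3.1 (Universality). *Fix $\Omega$, a material class $\mathcal C$, and one of the settings **A**, **B**. For every bar system $a_1,\dots,a_m\in\mathbb R^n$ and every $\varepsilon\in(0,1)$ there is $R<\infty$ with the following property. For each $\alpha>0$ there is a linear map $b\mapsto f_b$ from $\mathbb R^n$ to self-equilibrated loads such that:*

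(i) *for every $E\in\mathcal E$ there is $t\in\Lambda$ with*
$$\phi(E,f_b)\ge(1-\varepsilon)\,\psi(t,b)\quad\text{for all }b\in\mathbb R^n;$$

(ii) *for every $t\in\Lambda$ there is $E\in\mathcal E$ with $\operatorname{tr}E\le R\alpha$ and*
$$\phi(E,f_b)\le(1+\varepsilon)\,\psi(t,b)\quad\text{for all }b\in\mathbb R^n.$$

*The loads and both correspondences between designs are independent of $U$.*

In particular, every nonempty set $W\subset\mathbb R^n$ satisfies

$$(1-\varepsilon)\inf_{t\in\Lambda}\sup_{b\in W}\psi(t,b)\ \le\ \mathrm{MLD}(\{f_b\mid b\in W\})\ \le\ (1+\varepsilon)\inf_{t\in\Lambda}\sup_{b\in W}\psi(t,b).\tag{3.4}$$

The same holds for weighted sums of compliances. By (ii), nothing changes if we impose the pointwise bounds of [2] with $r^-=0$ and $r^+\ge R\alpha$. For a fixed positive constant $r^+$, this covers all sufficiently light structures.

The material class does not matter because the construction works in almost pure shear. This is the content of the second theorem, which involves no material at all.

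THEOREM 3.2 (Realization by shear). *Let $a_1,\dots,a_m$ be a bar system, let $\omega\subset\mathbb R^2$ be nonempty, bounded and open, and let $0<\eta<1$. There exist*

- *displacements $w_\xi\in H^1(\omega)$ with compact support, linear in $\xi\in\mathbb R^n$,*
- *loads $f_b\in C_c^\infty(\omega)$, linear in $b\in\mathbb R^n$,*
- *symmetric stress fields $\sigma^1,\dots,\sigma^m\in C_c^\infty(\omega)$,*

*with the following properties.*

(a) *$\int_\omega f_b\cdot w_\xi\,dx=b\cdot\xi$ for all $b$ and $\xi$.*

(b) *Almost everywhere, $|2e_{12}(w_\xi)|\le\|\xi\|_*$, while $|e_{11}(w_\xi)|$, $|e_{22}(w_\xi)|$ and $|w_\xi|$ are at most $\eta\|\xi\|_*$.*

(c) *For each $i$ we have $-\operatorname{div}\sigma^i=f_{a_i}$ and*
$$\int_\omega\Big(|\sigma^i_{12}|+\eta^{-1}|\sigma^i_{11}|+\eta^{-1}|\sigma^i_{22}|\Big)dx\le1+\eta.$$

**4. Consequences for single-load and multi-load design.** In this section $\Omega$, $\mathcal C$, $\alpha$ and the setting **A** or **B** are arbitrary.

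COROLLARY 4.1. *For every norm $N$ on $\mathbb R^n$ and every $\varepsilon>0$ there is a linear family of self-equilibrated loads $f_b$ with*
$$(1-\varepsilon)N(b)^2\le\mathrm{SLD}(f_b)\le(1+\varepsilon)N(b)^2\quad\text{for all }b\in\mathbb R^n.$$

*Proof.* Let the $a_i$ form a fine net in the unit sphere of $N$, and apply (3.3) and (3.4). □

Next we ask whether the multi-load optimum can be estimated by solving single-load problems. For an ellipsoid of loads, as in robust design [3], there are classical estimates for bar systems. The multi-load optimum exceeds the largest single-load optimum by a factor of at most $\pi/2$ if the bars are linearly independent (Nesterov [16]). For $m$ arbitrary bars the factor is $O(\log m)$ (Nemirovski, Roos and Terlaky [15]). The second bound deteriorates as the discretization is refined. For the continuum, the elementary bound below is best possible.

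THEOREM 4.2. *Let $U$ be a linear space, the same for all loads. For loads $f^1,\dots,f^L$ write $f_b=\sum_\ell b_\ell f^\ell$, and let $|b|$ be the Euclidean norm.*

(i) *One always has*
$$\mathrm{MLD}(\{f^1,\dots,f^L\})\le\mathrm{MLD}(\{f_b\mid|b|\le1\})\le L\max_\ell\mathrm{SLD}(f^\ell).$$

(ii) *For every $L$ and every $\varepsilon>0$ there are loads $f^1,\dots,f^L$ and $g^1,\dots,g^L$ such that, for all $b$, both $\mathrm{SLD}(f_b)$ and $\mathrm{SLD}(g_b)$ lie between $(1-\varepsilon)|b|^2$ and $(1+\varepsilon)|b|^2$, while*
$$\mathrm{MLD}(\{f^1,\dots,f^L\})\ge(1-\varepsilon)L,\qquad \mathrm{MLD}(\{g_b\mid|b|\le1\})\le(1+\varepsilon)\frac\pi2.$$

*Proof.* (i) Since $U$ is linear, $\phi(E,f)\le s$ holds exactly when $F(u)^2\le s\int\langle Ee(u),e(u)\rangle$ for all $u\in U$. Let $s>\max_\ell\mathrm{SLD}(f^\ell)$. Choose $E^\ell\in\mathcal E$ with $\phi(E^\ell,f^\ell)\le s$, and let $E$ be their average. For $|b|\le1$,
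$$F_b(u)^2\le\sum_\ell F^\ell(u)^2\le Ls\int_\Omega\langle Ee(u),e(u)\rangle\,dx.$$

(ii) For the first family, let the $a_i$ form a fine net in the Euclidean unit sphere of $\mathbb R^L$. Then $\|b\|$ is close to $|b|$. Since $\operatorname{tr}K(t)=1$, some diagonal entry $K_{\ell\ell}(t)$ is at most $1/L$. The $\ell$-th coordinate vector then has compliance at least $L$. Now apply (3.3) and (3.4).

For the second family, let $\vartheta$ be uniformly distributed on the unit sphere and put $\mu=\mathbb E|\vartheta_1|$. Writing a standard Gaussian vector in polar coordinates gives $\sqrt{2/\pi}\le\sqrt L\,\mu$. Approximate the law of $\vartheta$ by points $\vartheta^1,\dots,\vartheta^n$ with weights $t_i>0$. Take as bars the coordinate vectors of $\mathbb R^n$, and consider the loads $q(b)=(t_i\,\vartheta^i\cdot b/\mu)_{i\le n}$. With an arbitrarily small relative error, uniformly in $b$,
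$$\|q(b)\|=\frac1\mu\sum_it_i|\vartheta^i\cdot b|\approx|b|,\qquad \psi(t,q(b))=\frac1{\mu^2}\sum_it_i(\vartheta^i\cdot b)^2\approx\frac{|b|^2}{L\mu^2}\le\frac\pi2|b|^2.$$
Let $g_b$ be the load that Theorem 3.1 assigns to $q(b)$. □

Thus $L$ single-load problems locate the multi-load optimum within a factor $L$. Knowing the single-load optima of *all* linear combinations, to any fixed relative accuracy, cannot reduce this factor below $2L/\pi$.

The proof of Theorem 3.1 uses compactness. It gives no bound on $R$ or on the smallest length scale of the loads, so we make no claim about running times. Plane bodies loaded only on their boundary are not covered.

**5. Examples.**

*Example 1.* Apply Corollary 4.1 to the maximum norm. We obtain $n$ smooth loads in a disc such that each of them, and each of their $2^n$ signed sums, has optimal compliance $1\pm\varepsilon$. For linearly independent bars this is impossible when $n$ is large. There the norm (3.2) is an $\ell_1$-norm, and Khintchine's inequality yields a signed sum whose optimal compliance is at least of order $n$.

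*Example 2.* Every finite metric space embeds isometrically in some $\ell_\infty^n$. Hence it embeds, with distortion arbitrarily close to $1$, in the space of smooth self-equilibrated loads on a disc with the distance $\mathrm{SLD}(f-g)^{1/2}$. By Example 1 this space has no finite cotype.

*Example 3.* Let $a_1,a_2$ be a basis of $\mathbb R^2$, put $a_3=-a_1-a_2$, and apply Theorem 3.2. By (b), $2e_{12}(w_\xi)=\xi\cdot z(x)$ with $\|z(x)\|\le1$. Given $i$, choose $\xi$ with $a_i\cdot\xi=1$ and $a_j\cdot\xi=-\frac12$ for $j\ne i$. Then (a)–(c) give $\int\sigma_{12}^i\,\xi\cdot z=1+O(\eta)$. So, as $\eta\to0$, the mass of $|\sigma^i_{12}|$ tends to $1$ and concentrates where $z$ is close to $\pm a_i$. These three regions are disjoint. Therefore the divergence-free field $\sigma=\sigma^1+\sigma^2+\sigma^3$ satisfies
$$\int|\sigma_{12}|\to3,\qquad\int\big(|\sigma_{11}|+|\sigma_{22}|\big)\to0.$$
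In terms of the Airy function of $\sigma$, this is Ornstein's non-inequality [18].

**6. Proofs of Theorems 3.1 and 3.2.**

**6.1. A lifting problem.** Let $Z$ be $\mathbb R^n$ with the norm $\|\cdot\|$ from (3.2). Fix $\eta\in(0,1)$ and put $Q=(0,1)^2$. For a plane displacement $u=(u_1,u_2)$ whose components take values in a finite-dimensional space $Y$, write
$$s(u):=(\partial_1u_1,\ \partial_2u_2,\ \partial_2u_1+\partial_1u_2)\in Y^3.$$
A *strain field* on an open set is a bounded measurable map $S=(S_1,S_2,S_3)$ into $Y^3$ that satisfies, in the sense of distributions,
$$\partial_1\partial_2S_3=\partial_2^2S_1+\partial_1^2S_2.\tag{6.1}$$
Every bounded $s(u)$ is a strain field. We use three elementary facts.

- **(F1)** Equation (6.1) is preserved by translations, dilations, linear combinations and weak* limits. A constraint "$S(x)\in\mathcal K$ a.e. on a given set", with $\mathcal K$ closed and convex, is preserved by averages and weak* limits.
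- **(F2)** Let $S$ be a strain field, periodic in $x_1$ and in $x_2$, with mean $A$. Then $S_1$ has mean $A_1$ on almost every horizontal line, and $S_2$ has mean $A_2$ on almost every vertical line. Indeed, averaging (6.1) in $x_1$ shows that the horizontal mean of $S_1$ is affine in $x_2$. It is also periodic, hence constant. The second claim is symmetric.
- **(F3)** If a probability measure on a compact convex set has its barycentre at an extreme point, then it is concentrated at that point.

Now let $Y$ be a finite-dimensional normed space and let $P:Y\to Z$ be linear. We let $P$ act on triples componentwise. Put
$$\mathcal T:=\{X\in Z^3\mid\|X_1\|\le\eta,\ \|X_2\|\le\eta,\ \|X_3\|\le1\},$$
$$\mathcal B:=\{A\in Y^3\mid\|A_1\|\le\eta^{-1},\ \|A_2\|\le\eta^{-1},\ \|A_3\|\le1\}.$$
A *test field at* $X\in\mathcal T$ is a Lipschitz map $v:\overline Q\to Z^2$ that vanishes on $\partial Q$ and satisfies $X+s(v)\in\mathcal T$ a.e. A *lift* of it is a strain field $S$ on $Q$ with $S\in\mathcal B$ and $PS=X+s(v)$ a.e.

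PROPOSITION 6.1. *Suppose that every test field at $0$ has a lift. Then for every $\theta\in(0,1)$ there is a linear map $\Phi:Z\to Y$ with $P\Phi=I$ and $\|\Phi a_i\|\le1/\theta$ for all $i$.*

No relation between the lifts of different test fields is assumed. The plan is to nest test fields inside one another until the lift is extremal, first in $S_1$, then in $S_2$, and finally in $S_3$. An extremal lift of a suitable pattern then turns out to be linear. In Sections 6.2–6.4 we assume the hypothesis of the proposition and fix $\theta$.

**6.2. Forced sets.** Let $\mathcal K\subset\mathcal B$ be compact and convex. We say that $X$ *forces* $\mathcal K$ if for every $\delta>0$ there is a test field at $X$ all of whose lifts satisfy
$$\operatorname{dist}\Big(\int_QS\,dx,\ \mathcal K\Big)\le\delta.$$
The distance to the empty set is $+\infty$. By hypothesis, every set forced by $0$ is nonempty. A compact convex subset of $\mathcal B$ that contains a forced set is itself forced.

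LEMMA 6.2. *Let $v:\mathbb R^2\to Z^2$ be Lipschitz and periodic, with period cell $D=(0,d_1)\times(0,d_2)$. Suppose that $X+s(v)$ takes its values in a compact subset of the interior of $\mathcal T$. Let $O_1,\dots,O_r\subset D$ be disjoint open rectangles. Suppose that $X+s(v)$ equals a constant $X^j$ on $O_j$, and that $X^j$ forces $\mathcal K^j$. Let $\mathcal M$ be the set of means of all $D$-periodic strain fields $S$ such that, almost everywhere,*
$$S\in\mathcal B,\qquad PS=X+s(v),\qquad S\in\mathcal K^j\text{ on }O_j\quad(j=1,\dots,r).\tag{6.2}$$
*Then $\mathcal M$ is a compact convex subset of $\mathcal B$, and $X$ forces $\mathcal M$.*

*Proof.* Compactness and convexity follow from (F1). Put $\chi_k(x)=\min\{1,k\operatorname{dist}(x,\partial Q)\}$ and $v^k(x)=k^{-2}\chi_k(x)v(k^2x)$. Then
$$X+s(v^k)=(1-\chi_k)X+\chi_k\big(X+s(v)(k^2\cdot)\big)+O(1/k).$$
Since $X$ is the mean of $X+s(v)$, this shows that $v^k$ is a test field at $X$ for large $k$.

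Call a period cell of $v(k^2\cdot)$ *good* if $\chi_k=1$ on it. The good cells form a rectangular array that fills $Q$ up to area $O(1/k)$. Lay a square grid of mesh $1/k$ over $D$ and copy it into every good cell. On each copy of a grid square contained in $O_j$, add to $v^k$ a rescaled test field at $X^j$ whose lifts all have mean within $1/k$ of $\mathcal K^j$. The result is again a test field at $X$.

Suppose that $X$ does not force $\mathcal M$. Then there is $\delta>0$ such that each of these test fields has a lift $\tilde S^k$ whose mean is at distance more than $\delta$ from $\mathcal M$. For $|y|<k$, let $S^k(y)$ be the average of $\tilde S^k(x^0+k^{-2}y)$ over the lower left corners $x^0$ of the good cells. Along a subsequence, $S^k$ converges weak* on bounded sets to a strain field $S$ on $\mathbb R^2$ with values in $\mathcal B$.

A shift by one period changes only one boundary row or column in the average defining $S^k$. Hence $S$ is $D$-periodic. Its mean is the limit of the means of the $\tilde S^k$, so it is at distance at least $\delta$ from $\mathcal M$.

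On the other hand, the added strains are bounded and have mean zero on each grid square. Hence $PS=X+s(v)$. On each grid square in $O_j$, the mean of $S^k$ is within $1/k$ of the convex set $\mathcal K^j$. Replacing $S^k$ by its means on the grid squares does not change the weak* limit, so $S\in\mathcal K^j$ a.e. on $O_j$. Thus $S$ satisfies (6.2) and its mean lies in $\mathcal M$, a contradiction. □

For $\mathcal K\subset Y^3$, let $\mathcal K_1$ and $\mathcal K_2$ denote its projections on the first and the second factor. For $c\in Y$ put $\mathcal K[c]:=\{A\in\mathcal K\mid A_1=c\}$. The next lemma transfers information on the normal strains from the unstrained state to states of pure shear.

LEMMA 6.3. *Suppose that $0$ forces $\mathcal K$. Then there is a compact convex set $\hat{\mathcal K}$, with $\mathcal K\subset\hat{\mathcal K}\subset\mathcal B$, such that:*

(i) *$(0,0,z)$ forces $\hat{\mathcal K}$ whenever $\|z\|\le\theta$;*

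(ii) *$\hat{\mathcal K}_1=\mathcal K_1$;*

(iii) *if $c$ is an extreme point of $\mathcal K_1$, then $\hat{\mathcal K}[c]_2=\mathcal K[c]_2$.*

*Proof.* Fix $\rho\in(\sqrt\theta,1)$. Put $\mathcal K^\circ=\{A\in\mathcal B\mid A_1\in\mathcal K_1\}$ and
$$\hat{\mathcal K}:=\{(1-\rho)A'+\rho A''\mid A'\in\mathcal K,\ A''\in\mathcal K^\circ,\ A'_2=A''_2\}.$$
This set is compact and convex, contains $\mathcal K$, and satisfies (ii). If a point of $\hat{\mathcal K}$ has the extreme first component $c$, then $A'_1=c$, and the second component of the point is $A'_2$. This proves (iii).

For (i), we first apply Lemma 6.2 at $X=(0,0,z/\rho)$, with $D=Q$ and $v=(v_1(x_2),0)$. Choose $v_1$ so that the total shear is $0$ for $x_2<1-\rho$ and $z/\rho^2$ for $x_2>1-\rho$. Impose $\mathcal K$ on the unstrained horizontal strip. By (F2), $\mathcal M\subset\mathcal K^\circ$. Hence $(0,0,z/\rho)$ forces $\mathcal K^\circ$.

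Next we apply Lemma 6.2 at $X=(0,0,z)$, with $v=(0,v_2(x_1))$. Choose $v_2$ so that the total shear is $0$ for $x_1<1-\rho$ and $z/\rho$ for $x_1>1-\rho$. Impose $\mathcal K$ and $\mathcal K^\circ$ on these two vertical strips. The means $A'$ and $A''$ over the strips satisfy $A_2'=A_2''$ by (F2). Hence $\mathcal M\subset\hat{\mathcal K}$. □

**6.3. The crossing pattern.** Let
$$\mathcal P:=\{0,\pm\tfrac\theta2a_1,\dots,\pm\tfrac\theta2a_m\}\subset Z.$$
Consider the space of linear relations $\{\beta\in\mathbb R^{\mathcal P}\mid\sum_p\beta_pp=0\}$. It contains the vector of ones, so it has a basis $\beta^1,\dots,\beta^r$ of vectors with positive entries. Scale this basis so that all entries together sum to $\frac12$.

Divide $(0,1)$ into $r$ *flats*, each of length $1/(2r)$, alternating with $r$ *bands*. The $k$-th band consists of consecutive intervals of lengths $\beta_p^k$, one for each $p\in\mathcal P$. Let $\mathsf p:\mathbb R\to\mathcal P$ be the $1$-periodic step function that equals $0$ on the flats and equals $p$ on the intervals belonging to $p$. Put $g(\tau)=\int_0^\tau\mathsf p$. Each $\beta^k$ is a relation, so $g$ is $1$-periodic and vanishes on the flats.

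Fix an integer $l\ge1$ with $\max\|g\|\le l\theta\eta$. For an integer $N\ge1$, the period cell will be $(0,2N+2l)\times(0,1)$. It contains two long regions,
$$\text{region I: }0<x_1<N,\qquad\text{region II: }N+l<x_1<2N+l,$$
and two transition zones of width $l$. Let $\lambda(x_1)$ be continuous and periodic, equal to $0$ in region I, equal to $1$ in region II, and affine in the transition zones. Define
$$v_1=\lambda(x_1)g(x_2),\qquad v_2=\begin{cases}-g(x_1)&\text{in region II},\\0&\text{elsewhere}.\end{cases}\tag{6.3}$$
This field is Lipschitz, and $s(v)\in\theta\mathcal T$. Its strain vanishes in region I. It also vanishes in the transition zones whenever $x_2$ lies in a flat. In region II,
$$s(v)=\big(0,\,0,\,\mathsf p(x_2)-\mathsf p(x_1)\big).$$
In particular, the two shears cancel on the set $\Delta:=\{x\mid\mathsf p(x_1)=\mathsf p(x_2)\}$.

Suppose that $0$ forces $\mathcal K$. Apply Lemma 6.2 to (6.3) at $X=0$, imposing

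- $\mathcal K$ in region I, on $\Delta$ in region II, and in the transition zones at the heights of the flats;
- $\hat{\mathcal K}$ on the rest of region II.

Denote the resulting set of means by $T_N\mathcal K$. It is forced by $0$. On almost every horizontal line at the height of a flat, we have $S_1\in\mathcal K_1$ a.e. Hence (F2) gives
$$(T_N\mathcal K)_1\subset\mathcal K_1.\tag{6.4}$$

The family of sets forced by $0$ contains $\mathcal B$ and is closed in the Hausdorff metric. By Blaschke's selection theorem it is compact. Choose a member whose first projection $C$ has least mean width, with respect to some Euclidean structure on $Y$. Let $\mathfrak F$ be the family of sets forced by $0$ whose first projection is $C$. Mean width is strictly monotone under inclusion of nonempty compact convex sets. Therefore (6.4) implies
$$\mathcal K\in\mathfrak F\ \Longrightarrow\ T_N\mathcal K\in\mathfrak F\quad\text{for every }N.\tag{6.5}$$
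Fix an extreme point $c$ of $C$.

We now describe the limit $N\to\infty$. Let $\mathcal G\subset\mathcal B[c]$ be compact and convex. A *$\mathcal G$-pair* consists of two $Q$-periodic strain fields $S^{I},S^{II}$ with values in $\mathcal B[c]$ such that:

- **(P1)** $S^I\in\mathcal G$ a.e.;
- **(P2)** $S_2^{II}\in\mathcal G_2$ a.e., and $S^{II}\in\mathcal G$ a.e. on $\Delta$;
- **(P3)** $PS_3^{II}=\mathsf p(x_2)-\mathsf p(x_1)$ a.e.;
- **(P4)** $\int_Q(S_3^{II}-S_3^I)\,h(x_2)\,dx=0$ for every smooth $1$-periodic real function $h$ that has mean zero and is constant on each band.

Let $T\mathcal G$ be the set of all values of $\frac12\int_Q(S^I+S^{II})\,dx$ over $\mathcal G$-pairs. It is a compact convex subset of $\mathcal B[c]$, and it depends monotonically on $\mathcal G$. For a decreasing sequence $\mathcal G^j$, weak* compactness and (F1) give
$$\bigcap_jT\mathcal G^j=T\Big(\bigcap_j\mathcal G^j\Big).\tag{6.6}$$

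LEMMA 6.4. *Let $\mathcal K\in\mathfrak F$ and $A^N\in(T_N\mathcal K)[c]$. Then every cluster point $A$ of $(A^N)$ as $N\to\infty$ belongs to $T(\mathcal K[c])$.*

*Proof.* Let $S^N$ be a periodic strain field with mean $A^N$, as in the definition of $T_N\mathcal K$. At the heights of the flats, $S_1^N$ takes values in $C$, and its horizontal mean is $c$ by (F2). Hence (F3) gives
$$S_1^N=c\quad\text{a.e. at the heights of the flats.}\tag{6.7}$$
This includes the transition zones.

Pass to a subsequence along which $A^N\to A$ and the fields
$$\frac1N\sum_{i=0}^{N-1}S^N(x_1+i,x_2),\qquad\frac1N\sum_{i=0}^{N-1}S^N(x_1+N+l+i,x_2)$$
converge weak*. The limits $S^I$ and $S^{II}$ are $Q$-periodic strain fields, and (P3) holds. By (F1), we have $S^I\in\mathcal K$ and $S^{II}\in\hat{\mathcal K}$ a.e., and $S^{II}\in\mathcal K$ a.e. on $\Delta$. The transition zones occupy a vanishing fraction of the period cell, so $A=\frac12\int_Q(S^I+S^{II})$.

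The first components of both fields lie in $C$, and their joint mean is $c$. By (F3) they equal $c$ a.e. This gives (P1). Together with Lemma 6.3(iii), it also gives (P2).

For (P4), let $H$ be a primitive of $h$. It is periodic because $h$ has mean zero. Put
$$\gamma(x_1)=\int_0^1S_3^N\,h\,dx_2,\qquad\nu(x_1)=\int_0^1S_2^N\,H\,dx_2.$$
Testing (6.1) with $H(x_2)$ over one period yields
$$-\gamma'=\int_0^1S_1^N\,h'\,dx_2+\nu''.$$
The derivative $h'$ vanishes on the bands. By (6.7) the integral therefore equals $c\int_0^1h'=0$. Thus $\gamma+\nu'$ is constant. Since $\nu$ is bounded independently of $N$, the means of $\gamma$ over regions I and II differ by $O(1/N)$. Letting $N\to\infty$ gives (P4). □

LEMMA 6.5. *There is a nonempty compact convex set $\mathcal G\subset\mathcal B[c]$ with $T\mathcal G=\mathcal G$.*

*Proof.* Call a compact convex set $\mathcal G\subset\mathcal B[c]$ *approachable* if for every $\delta>0$ there is $\mathcal K\in\mathfrak F$ such that $\mathcal K[c]$ lies in the $\delta$-neighbourhood of $\mathcal G$. Approachable sets are nonempty, and $\mathcal B[c]$ is approachable.

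We claim that $T$ preserves approachability. Let $\mathcal G$ be approachable, and let $\mathcal G^j$ be its closed $1/j$-neighbourhood in $\mathcal B[c]$. Choose $\mathcal K\in\mathfrak F$ with $\mathcal K[c]\subset\mathcal G^j$. By (6.5), all $T_N\mathcal K$ belong to $\mathfrak F$. By Lemma 6.4 and compactness, $(T_N\mathcal K)[c]$ lies in any given neighbourhood of $T\mathcal G^j$ when $N$ is large. So $T\mathcal G^j$ is approachable. By (6.6), these nonempty compact sets decrease to $T\mathcal G$, and hence converge to it in the Hausdorff metric. This proves the claim.

The iterates $T^k(\mathcal B[c])$ therefore form a decreasing sequence of nonempty compact convex sets. By (6.6), their intersection is a fixed point of $T$. □

**6.4. Proof of Proposition 6.1.** Take $\mathcal G$ from Lemma 6.5. Let $c'$ be an extreme point of $\mathcal G_2$, and let $A$ be an extreme point of the face $\{A'\in\mathcal G\mid A'_2=c'\}$. Then $A$ is an extreme point of $\mathcal G$. Since $A\in T\mathcal G$, there is a $\mathcal G$-pair whose means $A^I,A^{II}$ satisfy $A=\frac12(A^I+A^{II})$.

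*Step 1: the shear splits.* By (P1), (P2) and (F3), we have $S_2^I=S_2^{II}=c'$ a.e. The first components are constant as well, so (6.1) gives $\partial_1\partial_2S_3^{II}=0$. Expanding in a Fourier series, we obtain
$$S_3^{II}(x)=A_3^{II}+\varphi_2(x_2)-\varphi_1(x_1),\tag{6.8}$$
where $\varphi_1$ and $\varphi_2$ are periodic with mean zero.

*Step 2: equal slopes have equal lifts.* Let $I_p=\{\tau\in(0,1)\mid\mathsf p(\tau)=p\}$. Consider the probability measure on $Q$ with density
$$\sum_{p\in\mathcal P}|I_p|^{-1}\mathbf 1_{I_p\times I_p}.$$
It is carried by $\Delta$, and both its marginals are Lebesgue measure. By (6.8), the mean of $S^{II}$ with respect to this measure is again $A^{II}$. Thus $A$ is an average of the values of $S^I$ on $Q$ and of $S^{II}$ on $\Delta$. All these values lie in $\mathcal G$. By (F3),
$$S^I=A\text{ a.e.},\qquad S^{II}=A\text{ a.e. on }\Delta,\qquad A^{II}=A.$$
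Hence $\varphi_2(x_2)=\varphi_1(x_1)$ a.e. on $I_p\times I_p$. So both functions equal the same constant $y_p\in Y$ a.e. on $I_p$, and
$$S_3^{II}=A_3+y_p-y_{p'}\quad\text{a.e. on }I_{p'}\times I_p.\tag{6.9}$$

*Step 3: the lifts are linear.* Choose $h$ in (P4) equal to $1$ on the $k$-th band and to $0$ on the other bands. Its mean can be made zero by adjusting it on the flats. Then $\int_0^1(\varphi_2-y_0)h=0$. Since $\varphi_2=y_0$ on the flats, this reads
$$\sum_{p\in\mathcal P}\beta_p^k(y_p-y_0)=0,\qquad k=1,\dots,r.$$
So the map $p\mapsto y_p-y_0$ respects every linear relation among the vectors of $\mathcal P$. These vectors span $Z$. Hence the map extends to a linear map $\Phi:Z\to Y$.

By (P3) and (6.9), $PA_3+P\Phi(p-p')=p-p'$ for all $p,p'\in\mathcal P$. Taking $p=p'$ gives $PA_3=0$, and then $P\Phi=I$. Finally, take $p=-p'=\pm\frac\theta2a_i$ in (6.9). Since $S^{II}\in\mathcal B$, we get $\|A_3\pm\theta\Phi a_i\|\le1$ for both signs. Hence $\|\Phi a_i\|\le1/\theta$. □

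**6.5. Proof of Theorem 3.2.** Choose a sequence $(v^k)$ of test fields at $0$ that is $H^1$-dense among all test fields at $0$. This choice does not involve $Y$ or $P$. Choose disjoint squares $x^k+r_kQ$ inside a compact subset of $\omega$. On the $k$-th square put
$$w(x)=r_k\,v^k\big((x-x^k)/r_k\big),$$
and put $w=0$ elsewhere. If the $r_k$ are small enough, then $w\in H^1(\omega)$ and $\|w_1(x)\|+\|w_2(x)\|\le\eta$ everywhere. Moreover $s(w)\in\mathcal T$ a.e. The fields $w_\xi:=(\xi\cdot w_1,\xi\cdot w_2)$ therefore satisfy (b). By density, the map $\xi\mapsto s(w_\xi)$ is injective.

Identify a symmetric stress field with the triple $(\sigma_{11},\sigma_{22},\sigma_{12})$. For a real triple field $S$ put
$$[\sigma,S]:=\int_\omega(\sigma_{11}S_1+\sigma_{22}S_2+\sigma_{12}S_3)\,dx.$$
Then $[\sigma,s(u)]=\int_\omega\langle\sigma,e(u)\rangle$. Let $\|\sigma\|_1$ denote the integral in (c). The dual norm is
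$$\|S\|_\infty=\operatorname*{ess\,sup}\ \max\{\eta|S_1|,\eta|S_2|,|S_3|\}.$$

Let $\mathcal A$ be the set of all tuples $(\sigma^1,\dots,\sigma^m)$ of the form
$$\sigma^i=\tau_{a_i}+(\partial_2^2\zeta^i,\ \partial_1^2\zeta^i,\ -\partial_1\partial_2\zeta^i).\tag{6.10}$$
Here $\zeta^i\in C_c^\infty(\omega)$, and $b\mapsto\tau_b$ is a linear map into smooth compactly supported stress fields such that
$$[\tau_b,s(w_\xi)]=b\cdot\xi\quad\text{for all }b,\xi.\tag{6.11}$$
The set $\mathcal A$ is an affine space. It is nonempty because $\xi\mapsto s(w_\xi)$ is injective.

The second term in (6.10) is divergence-free. So for any element of $\mathcal A$, the loads $f_b:=-\operatorname{div}\tau_b$ satisfy (a) and $-\operatorname{div}\sigma^i=f_{a_i}$. It remains to prove that
$$d:=\inf_{\mathcal A}\ \max_i\|\sigma^i\|_1\le1.$$

Suppose that $d>1$. By the Hahn–Banach theorem there are bounded fields $S^1,\dots,S^m$ with
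$$\sum_i\|S^i\|_\infty=1,\qquad\sum_i[\sigma^i,S^i]=d\quad\text{on all of }\mathcal A.\tag{6.12}$$
Varying $\zeta^i$ shows that each $S^i$ satisfies (6.1).

Let $\mathcal N$ be the finite-dimensional space spanned by the $S^i$ and the $s(w_\xi)$, with the norm $\|\cdot\|_\infty$. Put $Y=\mathcal N^*$, and define $P:Y\to Z$ by $(Py)\cdot\xi=y(s(w_\xi))$. Choose representatives for a basis of $\mathcal N$, and define $\mathbf S(x)\in Y^3$ by
$$\mathbf S_j(x)(S)=S_j(x),\qquad S\in\mathcal N,\quad j=1,2,3.$$
Then $\mathbf S$ is a strain field, and $P\mathbf S=s(w)$. Testing on a countable dense subset of $\mathcal N$ shows that $\mathbf S\in\mathcal B$ a.e.

Restricting $\mathbf S$ to the $k$-th square and rescaling gives a lift of $v^k$. By density and weak* compactness, every test field at $0$ has a lift. Apply Proposition 6.1 with $1/d<\theta<1$, and let $\Phi$ be the resulting map.

Smooth compactly supported stress fields separate the points of $\mathcal N$, so they represent every functional on $\mathcal N$. Hence there is a linear map $b\mapsto\tau_b$ with $[\tau_b,S]=(\Phi b)(S)$ for all $S\in\mathcal N$. The identity $P\Phi=I$ is exactly (6.11), so $(\tau_{a_1},\dots,\tau_{a_m})\in\mathcal A$. Now (6.12) gives
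$$d=\sum_i(\Phi a_i)(S^i)\le\frac1\theta<d,$$
a contradiction. □

**6.6. Proof of Theorem 3.1.** Replacing $E$ by $\alpha E$ and $f$ by $\sqrt\alpha f$ reduces the estimates below to the case $\alpha=1$. They use only linear spaces of displacements, so this scaling is legitimate for every $U$. From now on, $C$ denotes constants that may depend on $m$, $\mathcal C$ and the geometry, but not on $\eta$. Let $J$ be the symmetric matrix with $J_{12}=J_{21}=\frac12$ and all other entries zero.

*Step 1: fields in $\Omega$.* We construct displacements $w_\xi$ that belong to every permitted $U$, loads $f_b$ with work functionals $F_b$, and bounded stress fields $\sigma^i$, such that
$$F_b(w_\xi)=b\cdot\xi,\qquad F_{a_i}(u)=\int_\Omega\langle\sigma^i,e(u)\rangle\,dx\quad\text{for all }u\in H^1(\Omega),\tag{6.13}$$
$$|e(w_\xi)-(\xi\cdot z)J|\le C\eta\|\xi\|_*\quad\text{for a field $z$ with }\|z(x)\|\le1,\tag{6.14}$$
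$$\int_\Omega|\sigma_{12}^i|\,dx\le1+\eta,\qquad\int_\Omega|\sigma^i-2\sigma_{12}^iJ|\,dx\le C\eta.\tag{6.15}$$
The $a_i$ span $\mathbb R^n$, so (6.13) implies that all these loads are self-equilibrated.

For $dim=2$ this is Theorem 3.2, with $\omega$ the given ball.

For $dim=3$ in setting **A**, choose coordinates so that the ball contains a cylinder $\omega\times(-d,d)$. Take the plane fields of Theorem 3.2 and give them zero third components. Multiply $w_\xi$ by a fixed cutoff $\chi(x_3)$, where $\chi\in C_c^\infty(-d,d)$, $0\le\chi\le1$, and $\chi=1$ on $(-d/2,d/2)$. The new strains $e_{13}$ and $e_{23}$ are at most $C\eta\|\xi\|_*$ by (b). Multiply $\sigma^i$ and $f_b$ by a smooth probability density in $x_3$ with support in $(-d/2,d/2)$. Then (6.13)–(6.15) hold.

In setting **B**, choose coordinates with $\omega\times(-d,0)\subset\Omega$ and $\omega\times\{0\}\subset\Gamma'$. Use the same displacements on this half cylinder, extended by zero. Let $\Theta$ be smooth and convex on $(-\infty,0]$, with $\Theta=0$ on $(-\infty,-1]$ and $\Theta'(0)=1$. For $0<h<d$ put $\Theta_h(x_3)=h\Theta(x_3/h)$. From the plane fields define, for $j,k\in\{1,2\}$,
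$$\tilde\sigma^i_{jk}=\Theta_h''\,\sigma^i_{jk},\qquad\tilde\sigma^i_{j3}=\Theta_h'\,(f_{a_i})_j,\qquad\tilde\sigma^i_{33}=-\Theta_h\operatorname{div}f_{a_i}.$$
This symmetric field is divergence-free in $\Omega$. Its boundary traction is the value at $b=a_i$ of the linear family
$$\tilde f_b=\big(f_b,\ -\Theta_h(0)\operatorname{div}f_b\big).$$
The displacements have no third component, so (6.13) holds for $\tilde f_b$ and $\tilde\sigma^i$. We have $\int\Theta_h''=1$, while the integrals of $\Theta_h'$ and $\Theta_h$ tend to zero with $h$. Choosing $h$ small after the plane fields are fixed gives (6.15).

*Step 2: the best material in shear.* Put
$$\kappa:=\max\{\langle EJ,J\rangle\mid E\in\mathcal C,\ \operatorname{tr}E=1\}>0.$$
Average a maximizer over the group of coordinate reflections. The result $E^*$ is again a maximizer, and it does not couple $e_{12}$ with any other strain component. Hence
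$$\langle E^*e,e\rangle\ge\kappa\,(2e_{12})^2\quad\text{for all symmetric }e.\tag{6.16}$$
Fix also $E^0\in\mathcal C$ with $E^0\succeq\kappa I$. The loads of the theorem will be $\sqrt\kappa f_b$.

*Step 3: proof of* (i). Let $E\in\mathcal E$. By (6.14),
$$\langle Ee(w_\xi),e(w_\xi)\rangle\le\operatorname{tr}E\,\big(\kappa(\xi\cdot z)^2+C\eta\|\xi\|_*^2\big).$$
The set $\{M\mid0\preceq M\preceq K(t)\text{ for some }t\in\Lambda\}$ is compact and convex. By Jensen's inequality it contains $zz^T$ for every $z\in\operatorname{conv}\{\pm a_i\}$. Hence it contains $\int_\Omega\operatorname{tr}E\ zz^T\,dx$. We also have $\|\xi\|_*^2\le\sum_i(a_i\cdot\xi)^2$. After normalizing the weights, we obtain $t\in\Lambda$ with
$$\int_\Omega\langle Ee(w_\xi),e(w_\xi)\rangle\,dx\le\kappa(1+C\eta)\,\xi^TK(t)\xi\quad\text{for all }\xi.$$
Insert $u=w_\xi/\sqrt\kappa$ in (2.2) and maximize over $\xi$. By (6.13),
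$$\phi(E,\sqrt\kappa f_b)\ge(1+C\eta)^{-1}\psi(t,b).$$

*Step 4: proof of* (ii). Put
$$E^i:=|\sigma_{12}^i|\,E^*+|\sigma^i-2\sigma_{12}^iJ|\,E^0.$$
These fields are bounded and take values in $\mathcal C$. By (6.15), $\int_\Omega\operatorname{tr}E^i\le1+C\eta$. By (6.13), (6.15), (6.16) and the Cauchy–Schwarz inequality,
$$\kappa F_{a_i}(u)^2\le(1+C\eta)\int_\Omega\langle E^ie(u),e(u)\rangle\,dx\quad\text{for all }u\in H^1(\Omega).\tag{6.17}$$

Given $t\in\Lambda$, let $E=(1+C\eta)^{-1}\sum_it_iE^i$. Then $E\in\mathcal E$, and $\operatorname{tr}E\le R:=\max_i\sup\operatorname{tr}E^i$. For $u\in H^1(\Omega)$, define $\xi\in\mathbb R^n$ by requiring $b\cdot\xi=\sqrt\kappa F_b(u)$ for all $b$. Summing (6.17) with the weights $t_i$ gives
$$\xi^TK(t)\xi\le(1+C\eta)^2\int_\Omega\langle Ee(u),e(u)\rangle\,dx.$$
Consequently
$$\phi(E,\sqrt\kappa f_b)\le\sup_\xi\big\{2b\cdot\xi-(1+C\eta)^{-2}\xi^TK(t)\xi\big\}=(1+C\eta)^2\,\psi(t,b).$$
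Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. □

The facts from convex geometry used in Section 6 can be found in [10].
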